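# Instance-Optimal Detection of an Unknown Number of Anomalies in Hierarchical Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Data streams with unknown distributions sit at the nodes of a tree, and a stream whose mean exceeds its threshold forces the same on all its ancestors. We study how many adaptively chosen samples are needed to identify every abnormal stream with error probability at most $\epsilon$. The number of anomalies is unknown, none can be removed, and most streams may be arbitrarily uninformative.

Let $H$ be the sum of the normalized inverse squared gaps along the boundary of the abnormal region. We give one policy that, on every tree and every instance, uses $H\log\frac1\epsilon$ samples plus an explicit search cost. The leading term is optimal, including its constant, for Gaussian instances with bounded gaps. The search cost can be made independent of the size of the tree and of everything below the boundary. We also show that a Kraft inequality determines, up to constants, which charges for crossing uninformative levels are attainable.

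## I. Introduction

We study the search for anomalies among many data streams arranged in a tree. A stream is abnormal if its mean exceeds a given threshold, and the parent of an abnormal stream is abnormal. The distributions are unknown. A policy probes one stream at a time and must eventually report the lowest abnormal nodes, called the targets.

Vakili, Zhao, Liu and Chuah [1] formulated this problem and proposed a random walk on the tree, CBRW. Their bound $O(\log N+\log\frac1\epsilon)$ for $N$ streams rests on two further assumptions. Every mean stays a fixed distance from its threshold, and either the target is unique or each detected target can be removed from later measurements. We drop both assumptions.

The relevant object is then the *boundary*, formed by the targets and the highest normal nodes. Each boundary node must be tested, because its status can be changed without changing any other node. The signs on the boundary also determine all other signs. The difficulty is that the boundary is unknown, and any other node may absorb unlimited sampling without revealing anything. We ask how close a policy can come to one that is told where the boundary is.

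### A. Applications

**Hierarchical heavy hitter detection:** A counter monitors one address prefix at a time. The operator wants the most specific prefixes with excessive traffic, and assurance that there are no others. Some intermediate prefixes may be very close to their thresholds.

**Group testing with dilution:** Nested pools are tested for defective items. The reliability of a test depends on the pool in an unknown way, so the best pool size can vary across the population. Sec. V treats this case.

**Monitoring by several attributes:** Aggregating by source and destination together produces a partial order rather than a tree. Sec. V also covers such hierarchies.

### B. Main Results

Give node $v$ the hardness $t_v=2\xi/\Delta_v^2$, raised to $1$ if it is smaller. Here $\Delta_v$ is the gap between its mean and threshold, and $\xi$ is the sub-Gaussian parameter. Let $H$ be the total hardness of the boundary $\partial$. Our policy, Deferred Audit Search (DAS), satisfies

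$$
\mathbb E[T]\le H\log\frac1\epsilon+O\Big(\Psi+\sum_{v\in\partial}t_v\log\frac{eH}{t_v}+H\log\log\frac{16H}{\epsilon}\Big).
$$

The term $\Psi$ is the cost of the cheapest route from the root to the boundary through intermediate abnormal nodes. A jump of $j$ levels to a node $v$ is charged $\varphi(j)t_v$. The policy knows neither the gaps nor the route. Any nondecreasing $\varphi$ with $\sum_j1/\varphi(j)\le1$ may be used.

We prove three lower bounds. The leading term is necessary instance by instance. The condition on $\varphi$ is necessary, up to a constant, on every tree. The entropy term is necessary in the worst case for every profile of hardnesses.

Two consequences for the complete binary tree stand out.

- The bound $H\log\frac1\epsilon$ is attained within a factor $1+o(1)$ once $\log\frac1\epsilon\gg\log N$, uniformly over all instances with $H\le e^N$. If $\log\frac1\epsilon\ll\log N$, no policy attains it within any constant factor.
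- Uniqueness or removal is essential to the additive bound of [1]. Without them, $k$ targets with constant gaps can require order $k\log\frac Nk\cdot\log\frac1\epsilon$ samples.

### C. Related Work

**Hierarchical anomaly search:** Backtracking random walks go back to Feige et al. [2]. Wang, Cohen and Zhao [3] handle several targets without removal, using known distributions that reflect the number of targets under a node. Wolff et al. [4] allow an unknown anomaly parameter from a finite set. They assume a known normal distribution, a known number of targets and removal. They leave open arbitrary trees, targets at internal nodes and unknown normal distributions. Our model has all three features.

**Pure-exploration bandits:** Thresholding has been studied without structure [5] and for shape-constrained sequences [6]. General methods [7], [8] give optimal leading terms as $\epsilon\to0$ on a fixed instance. They sample every arm, however, and so cost at least $N$. Our contribution is the size and optimality of the remainder. The separation into search and verification follows Karnin [9]. Costs that this asymptotic regime hides, including entropy terms, appear for best-arm identification in [10], [11].

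**Noiseless search:** Identifying an upward-closed set is studied in [12], the boundary is the "border" of [13], and [14] studies learning a cut of a tree. We borrow two ideas. Spending on a set that must meet the cheapest certificate comes from priced information [15], [16]. Sharing effort by summable weights comes from Levin [17]. Implementing these ideas with reliable tests multiplies the search cost by a logarithmic confidence factor. DAS pays that factor only on the boundary, although it does not know which nodes lie there.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

Consider a rooted tree with $N$ nodes and arbitrary degrees. Let $L$ be the number of nodes on a longest root-to-leaf path. Logarithms are natural unless marked, and $C$ denotes a universal constant that may change between uses.

Probing $v$ returns a fresh independent sample $X$ with unknown mean $\mu_v$. We assume $\mathbb E e^{\theta(X-\mu_v)}\le e^{\xi\theta^2/2}$ for all $\theta$, with $\xi$ known. Given a threshold $\eta_v$, we always work with the normalized sample $(X-\eta_v)/\sqrt\xi$, whose mean is denoted $m_v$. An instance is *Gaussian* if the normalized samples are $\mathcal N(m_v,1)$.

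A node is *abnormal*, with sign $+$, if $m_v>0$. Otherwise it is *normal*, with sign $-$. The only structural assumption is that the parent of an abnormal node is abnormal. We place a dummy node $o$ above the root. It counts as abnormal, is never probed and is never a target.

The target set $\mathcal S$ consists of the abnormal nodes with no abnormal child. It may be empty, and it determines the abnormal set. In the terms of [1], it contains the leaf-level targets and those hierarchical targets with no target below them.

A policy chooses probes adaptively, stops after $T$ samples and outputs $\widehat{\mathcal S}$. It is *$\epsilon$-reliable* if $\mathbb P[T<\infty,\ \widehat{\mathcal S}\ne\mathcal S]\le\epsilon$ on every instance.

### B. Hardness of an Instance

Define

$$
\partial=\mathcal S\cup\{\text{normal nodes with an abnormal parent}\},\qquad t_v=\max\{1,2/m_v^2\},
$$

$$
H=\sum_{v\in\partial}t_v,\qquad G=\sum_{v\in\partial}t_v\log\frac{eH}{t_v}.
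$$

Then $H\le G\le H\log(e|\partial|)$. Our sample bounds assume $H<\infty$. Off the boundary, $t_v$ may be arbitrarily large or infinite.

Let $\varphi:\{1,\dots,L\}\to[1,\infty)$ be nondecreasing. For a set $Z$ of abnormal nodes of the tree, let $d_Z(v)$ be the distance from $v$ to its nearest proper ancestor in $Z\cup\{o\}$. Put

$$
\Psi=\min_Z\sum_{v\in Z\cup\partial}t_v\,\varphi(d_Z(v)),\qquad \Gamma=\Psi+G.
$$

The policy takes as input any $\varphi$ satisfying the Kraft inequality

$$
\sum_{j=1}^L\frac1{\varphi(j)}\le1. \tag{1}
$$

With $\varphi(j)=j(j+1)$, the quantity $\Gamma$ depends only on the boundary and the nodes above it. Another valid choice is $\varphi(j)=2\min\{L,j(j+1)\}$. Taking $Z$ empty, or equal to the abnormal set, it gives

$$
\Psi\le\min\Big\{2LH,\ \ 4\sum_{v\text{ abnormal or in }\partial}t_v\Big\}. \tag{2}
$$

### C. Standard Inequalities

Besides the sub-Gaussian tail bound and Ville's inequality, we use two known results.

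First, a random walk with i.i.d. increments of mean $D>0$ and variance $V$ reaches a level $a\ge0$ in expected time at most

$$
a/D+1+V/D^2. \tag{3}
$$

This follows from Wald's identity and Lorden's overshoot bound [18].

Second, let $m,m'$ be Gaussian instances and suppose $\mathbb E_m[T]<\infty$. If $N_v$ counts the probes of $v$ and the event $E$ is determined at time $T$, then [19, Lemma 1]

$$
\sum_v\mathbb E_m[N_v]\frac{(m_v-m_v')^2}{2}\ge\mathrm{kl}\big(\mathbb P_m[E],\mathbb P_{m'}[E]\big). \tag{4}
$$

Here $\mathrm{kl}$ is the binary relative entropy, and $\mathrm{kl}(1-\epsilon,\epsilon)\ge\log\frac1{2.4\epsilon}$.

## III. An Active Inference Strategy: DAS

DAS alternates between a search module and a terminal test. The search module has an integer budget $B$ and an error parameter $\beta\in(0,1)$. It acts on cheap, tentative labels and checks them gradually.

### A. Local Tests and Audits

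A *tick* is a batch of $90$ samples from one node. A *local test of scale $n$* averages the samples of $n$ ticks. It returns $+$ if the average is at least $1/\sqrt{2n}$, returns $-$ if it is at most $-1/\sqrt{2n}$, and otherwise returns nothing. A returned sign becomes the node's *label*, with scale $n$.

The *audit* of a label repeats the same test on fresh samples. The label is erased as soon as fewer than half of the completed repetitions have returned its sign. It is *confirmed*, permanently, if it survives

$$
\ell(n)=\Big\lceil\log_2\frac{2B}{n\beta}\Big\rceil
$$

repetitions. An audit advances one tick at a time and can be suspended and resumed.

Each node has an account, initially $0$, and a next scale, initially $1$. When its account reaches its next scale $n$, the node pays $n$, runs a local test of scale $n$ and doubles its next scale. Only unlabelled nodes receive credit.

### B. The Search Module

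Initially no node is labelled. We use the following terms.

- A node is *live* if neither it nor any ancestor is labelled $-$.
- A *tip* is a live node other than $o$ with no live child.
- The *front* consists of the non-live nodes with a live parent. They are all labelled $-$.
- A tip is *settled* if it has a confirmed $+$ label and all its children have confirmed labels.

The module repeats the following instruction. Each execution of case 1 or case 2 is a *step*.

> 1. **If some tip $x$ is unsettled,** choose one. Let $u$ be the lowest node labelled $+$ on the path from the root to $x$, including $x$. If there is none, let $u=o$. Perform all three actions:
>    - If $u$ has an unconfirmed label, advance its audit by one tick.
>    - If some child of $x$ has an unconfirmed label, advance one such audit by one tick.
>    - For each $j\ge1$, give credit $1/\varphi(j)$ to the $j$th node below $u$ on the path to $x$.
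> 2. **Otherwise, if some front node has an unconfirmed label,** advance one such audit by one tick.
> 3. **Otherwise, stop.** Return the tips as the candidate target set, together with the front.

The module abstains if it would need more than $B$ steps. Labels, accounts and unfinished audits are kept when a node ceases to be live. A mistaken $-$ label therefore postpones work below it without destroying that work.

### C. The Terminal Test and the Complete Policy

The terminal test is a test of power one in the style of [20]. It checks a sign $\sigma$ at one node, at a level $\lambda\ge4$. Let $S_s$ be the sum of $s$ fresh samples and put $\theta_k=\sqrt2(1-\lambda^{-1/2})^k$. The test accepts at the first $s$ such that

$$
\theta_k\sigma S_s-s\theta_k^2/2\ge\lambda+\log(k(k+1))\quad\text{for some }k\ge1.
$$

DAS runs independent rounds $i=1,2,\dots$. Round $i$ uses

$$
B=2^i,\qquad\lambda_i=\log\frac1\epsilon+2\log i+4,\qquad\beta=\lambda_i^{-2}.
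$$

It first runs the search module. If a candidate is returned, it runs terminal tests at level $\lambda_i$, one after another, for $+$ at each tip and $-$ at each front node. If all accept within a total of $100\cdot2^i\lambda_i^2$ samples, DAS stops and outputs the candidate. Otherwise the next round begins.

## IV. Performance Analysis

### A. The Local and Terminal Tests

Call a label of scale $n$ at $v$ *sound* if it has the correct sign and $t_v\le16n$.

**Lemma 1.**

(a) A local test produces any specified unsound label with probability at most $2^{-8}$. Such a label survives $i$ audit repetitions with probability at most $8^{-i}$.

(b) Suppose $n\ge t_v$. With probability at least $3/4$, the local test returns the correct sign and an indefinitely continued audit never erases it.

(c) The terminal test accepts a wrong sign with probability at most $e^{-\lambda}$. For the correct sign, its expected number of samples is at most
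$$
t_v\big[\lambda+8\log\lambda+3\log(1+\log t_v)\big].
$$

*Proof.* See Appendix A.

### B. The Sample Complexity of DAS

A run of the search module is *good* if it returns a candidate and confirms no unsound label.

**Theorem 1.** Assume (1). The search module uses at most $270B$ samples and confirms an unsound label with probability at most $\beta$. In a good run, the tips are $\mathcal S$, the tips and front together are $\partial$, and $H\le16B$. If

$$
B\ge2000\Big(\Gamma+H\log\frac1\beta\Big),
$$

the run is good with probability at least $7/8-\beta$.

**Theorem 2.** Assume (1) and let $\epsilon\in(0,1/2)$. DAS is $\epsilon$-reliable. On every tree and every instance with $H<\infty$,

$$
\boxed{\ \mathbb E[T]\le H\log\frac1\epsilon+C\Big(\Psi+G+H\log\log\frac{16H}{\epsilon}\Big).\ }
$$

*Proof of Theorems 1 and 2.* See Appendix B.

### C. Lower Bounds

**Theorem 3.** Fix any tree.

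(a) *Leading term.* On every Gaussian instance with $0<|m_v|\le\sqrt2$ for $v\in\partial$, every $\epsilon$-reliable policy has
$$
\mathbb E[T]\ge H\log\frac1{2.4\epsilon}.
$$

(b) *Kraft inequality.* Let $\varphi\ge1$ be nondecreasing, not necessarily satisfying (1), and let $\kappa>0$. Suppose that for every large $B$ some policy uses at most $B$ samples and is correct with probability at least $3/4$ on all Gaussian instances with $\kappa\Gamma\le B$. Then
$$
\sum_{j=1}^L\frac1{\varphi(j)}\le84\kappa+1.
$$

(c) *Entropy term.* Choose leaves $x_1,\dots,x_b$ and numbers $s_1,\dots,s_b\ge1$ with sum $s$. Consider the $2^b$ Gaussian instances with $m_{x_i}=\pm\sqrt{2/s_i}$, mean $\sqrt2$ at all proper ancestors of these leaves, and mean $-\sqrt2$ elsewhere. A policy that is correct with probability at least $3/4$ on each of them has, on at least one,
$$
\mathbb E[T]\ge\frac1{48}\sum_is_i\log\frac{es}{s_i}.
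$$

*Proof.* See Appendix C.

Theorem 1 with $\beta=1/8$ shows that (1) suffices for the guarantee in (b), with a universal $\kappa$. Thus (1) is necessary and sufficient up to constants.

In (c), multiply all $s_i$ by a factor tending to infinity. The sum is then $(1+o(1))G$, whereas $\Psi\le(\varphi(1)+o(1))H$. Hence $G$ cannot be dropped. An iterated logarithm of the hardness is unavoidable even for one stream [21].

**Corollary 1.** On the complete binary tree, DAS with $\varphi(j)=2\min\{L,j(j+1)\}$ satisfies

$$
\mathbb E[T]\le H\Big(\log\frac1\epsilon+C\log N+C\log\log\frac{16H}{\epsilon}\Big).
$$

Conversely, let $L\ge2$, $s\ge L$ and $\epsilon\le1/8$. Every $\epsilon$-reliable policy has $\mathbb E[T]\ge(L-1)H/360$ on some Gaussian instance with $s\le H\le3s$.

*Proof.* The upper bound follows from Theorem 2, (2) and $G\le H\log(eN)$. The lower bound is proved in Appendix C. ∎

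For comparison with [1], take a complete binary tree with $K$ leaves and a Gaussian instance with all gaps equal to $\Delta\le\sqrt{2\xi}$. Let $k\le K$ be a power of two and place one leaf target under each of the $k$ nodes at depth $\log_2k$. Then $|\partial|=k(1+\log_2(K/k))$. Theorems 2 and 3(a) show that the optimal sample complexity is

$$
(1+o(1))\,\frac{2\xi}{\Delta^2}\,k\Big(1+\log_2\frac Kk\Big)\log\frac1\epsilon
$$

for fixed $\Delta$ and $\xi$, whenever $\log\frac1\epsilon\gg\log(e|\partial|)$.

## V. Extensions and Discussions

### A. Leaf-Level Targets and General Hierarchies

We consider two further models.

**Leaf-level targets:** The tree is as before, but all targets are known to be leaves, and reliability is required only on such instances. For a normal leaf $x$, let $P_x$ be the set of normal nodes on its path to the root. For a target $x$, let $P_x$ be the set of nodes on that path whose subtree contains no other target. Let $H'$ be the minimum total hardness of a set meeting every $P_x$, and put $\Lambda=2L$. In group testing, $H'$ is the cost of the best choice of pools in hindsight.

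**Partial orders:** The nodes form any finite partial order, and ancestors of abnormal nodes are abnormal. The boundary consists of the minimal abnormal and maximal normal nodes. Let $H'$ be its total hardness. Let $\Lambda$ be the largest number of ancestors of a node, counting the node itself.

**Theorem 4.** In either model, some $\epsilon$-reliable policy satisfies, on every instance,

$$
\mathbb E[T]\le CH'\Big(\log\frac1\epsilon+\Lambda\log(2\Lambda H')\Big).
$$

On every Gaussian instance with $H'<\infty$ and all $|m_v|\le\sqrt2$, every $\epsilon$-reliable policy has $\mathbb E[T]\ge H'\log\frac1{2.4\epsilon}$.

*Proof.* See Appendix D.

### B. Heavy-Tailed Distributions

Suppose only that the normalized samples have $p$th absolute central moment at most $1$, for a known $p\in(1,2]$. Redefine $t_v=\max\{1,|m_v|^{-p/(p-1)}\}$.

The average of $s$ samples has $p$th absolute central moment at most $2s^{1-p}$ [22]. Use thresholds $\pm\frac12n^{-(p-1)/p}$ and a sufficiently large tick depending on $p$. Markov's inequality then gives Lemma 1(a,b), with $16$ replaced by $4^{p/(p-1)}$. The proof of Theorem 1 uses no other distributional property.

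For the terminal test, run $\lceil\lambda+2\log(r+2)\rceil$ local tests of scale $2^r$ for $r=0,1,\dots$. Accept when at least half the tests of one scale return $\sigma$. A wrong sign is accepted with probability at most $\sum_re^{-\lambda}(r+2)^{-2}\le e^{-\lambda}$. For the correct sign, each scale $2^r\ge t_v$ fails with probability at most $1/8$, so the expected cost is $O(t_v[\lambda+\log(2+\log t_v)])$.

After enlarging the sample cap by a constant, the bound of Theorem 2 holds up to a factor depending on $p$.

### C. Remaining Questions

The terms $\Psi$ and $G$ are optimal in the senses of Theorem 3(b,c), which are weaker than optimality at each instance. We do not claim that the remainder in Theorem 4 is tight.

Reference [1] also allows a target above another target, defined through the mean left after exclusion. Such stacked targets are not determined by the signs of the streams. Our policy finds the abnormal set, which contains them, but selecting them requires a model of the residual streams.

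## VI. Conclusion

The cost of identifying all abnormal streams in a tree is governed by the boundary of the abnormal region. One policy attains the optimal reliability term without knowing the boundary, the gaps or the number of targets. The cost of locating the boundary enters additively, and a Kraft inequality describes the attainable charges for crossing uninformative levels.

## Appendix A

*Proof of Lemma 1.* Put $h=1/\sqrt{2n}$. The average of $90n$ samples deviates from its mean by at least $h/2$ in a specified direction with probability at most $e^{-90/16}<2^{-8}$.

If the label $\sigma$ is unsound, then $\sigma m_v\le h/2$. Each test therefore returns $\sigma$ with probability at most $2^{-8}$. At least half of $i$ repetitions do so with probability at most $2^i(2^{-8})^{i/2}=8^{-i}$. This proves (a).

If $n\ge t_v$, then $|m_v|\ge2h$, so each test fails to return the correct sign with probability at most $2^{-8}$. The failure probability in (b) is at most $2^{-8}+\sum_{i\ge1}8^{-i}<1/4$.

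For (c), suppose first that $\sigma$ is wrong. Each process $\exp(\theta_k\sigma S_s-s\theta_k^2/2)$ is a supermartingale. Ville's inequality bounds the acceptance probability by $\sum_ke^{-\lambda}/(k(k+1))=e^{-\lambda}$.

Now let $\sigma$ be correct and $t=t_v<\infty$. Put $g=\sqrt{2/t}\le|m_v|$, and let $k\ge1$ be least with $\theta_k\le g$. Then

$$
\theta_k\ge(1-\lambda^{-1/2})g,\qquad k+1\le2+\tfrac12\sqrt\lambda\log t\le\sqrt\lambda(1+\log t).
$$

The increments of the $k$th statistic have variance at most $2/t$ and mean at least

$$
\theta_kg-\frac{\theta_k^2}2=\frac{g^2-(g-\theta_k)^2}2\ge\frac{1-1/\lambda}t.
$$

Its threshold is at most $a=\lambda+\log\lambda+2\log(1+\log t)$. By (3), the expected time is at most $(1+2/\lambda)at+5t$. Since $\lambda\ge4$, this implies (c). ∎

## Appendix B

*Proof of Theorem 1.* For each node $v$ and each $r\ge0$, draw in advance independent samples for its test of scale $2^r$ and for an infinite audit of that test. The decision to run the test is made before any of these samples is seen.

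**Cost and correctness.** By (1), each step distributes at most one unit of credit. The scales of all tests paid from accounts therefore sum to at most the number of steps. Each step also uses at most two audit ticks. This gives at most $3B$ ticks, or $270B$ samples.

At most $B/n$ tests of scale $n$ are paid for. By Lemma 1(a), the probability of confirming an unsound label is at most

$$
\sum_{n=2^r\le B}\frac Bn\,8^{-\ell(n)}\le\sum_{n=2^r\le B}\frac Bn\Big(\frac{n\beta}{2B}\Big)^3\le\beta.
$$

At the end of a good run, all tips are abnormal and all front nodes are normal. Every live node of the tree is at or above a tip, and every other node is at or below the front. The live nodes are thus exactly the abnormal ones. So the tips are $\mathcal S$, and together with the front they are $\partial$. Soundness and the bound on the sum of scales give $H\le16B$.

**Every step can be charged.** Fix $Z$ attaining $\Psi$. Let $M$ count the steps until the module stops, abstains or completes a step that confirms an unsound label. At the start of each counted step, all confirmed labels have the correct sign. We claim that each counted step does at least one of the following:

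- **(W)** It advances the audit of a label with the wrong sign.
- **(V)** It advances an audit at a node of $\partial$.
- **(P)** It gives credit at least $1/\varphi(d_Z(z))$ to some $z\in Z\cup\partial$.

In case 2 of the module, all tips have confirmed $+$ labels, so all live nodes are abnormal. The audited front node has an abnormal parent. If it is abnormal, we have (W). Otherwise we have (V).

In case 1, consider the following possibilities in order.

1. *The node $u$ is normal.* Its label is wrong, hence unconfirmed. The first action gives (W).
2. *The tip $x$ is abnormal but is not a target.* It has an abnormal child, whose $-$ label is wrong and hence unconfirmed. The second action therefore audits some child of $x$. That child is either abnormal, giving (W), or in $\partial$, giving (V).
3. *The tip $x$ is a target and $u=x$.* Since $x$ is unsettled, an audit at $x$ or at a child advances. All these nodes lie in $\partial$, giving (V).
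4. *None of the above holds.* Then $u$ is abnormal, $u\ne x$, and $x$ is normal or a target. The path strictly below $u$ contains a boundary node: its highest normal node in the first case, and $x$ in the second. Let $z$ be the highest node of $Z\cup\partial$ on this part of the path. No node of $Z$ lies strictly between $u$ and $z$, so their distance is at most $d_Z(z)$. Since $\varphi$ is nondecreasing, the third action gives (P).

This proves the claim. We now count the steps of each type, assuming $B\ge H$.

**Type (W).** A paid test of scale $n$ gives a wrong sign with probability at most $2^{-8}$. Its audit then uses at most $n\sum_{i\ge0}8^{-i}=8n/7$ ticks in expectation. Whether the test is run in the first $M$ steps is decided before its samples are seen, and the scales of these tests sum to at most $M$. The expected number of type (W) steps is therefore at most $\mathbb E[M]/224$.

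**Type (P).** For $v\in Z\cup\partial$, let $R_v$ be the least $r$ such that $2^r\ge t_v$ and the event of Lemma 1(b) holds at scale $2^r$. Different scales use independent samples, so

$$
\mathbb P\big[R_v\ge\lceil\log_2t_v\rceil+i\big]\le4^{-i},\qquad\mathbb E[2^{R_v}]\le4t_v.
$$

If the test of scale $2^{R_v}$ is run, its label stays forever and $v$ receives no more credit. Credit arrives in amounts of at most one, so $v$ receives at most $2^{R_v+1}$ in total. Thus

$$
\mathbb E[\text{credit received by }v]\le8t_v. \tag{5}
$$

The expected number of type (P) steps is at most $8\Psi$.

**Type (V).** A label of scale $n$ at $v$ uses at most

$$
n\ell(n)\le n\log_2\frac{4B}{t_v\beta}+n\log_2\frac{t_v}n
$$

audit ticks. Only scales $n\le2^{R_v}$ occur. The last term is negative for $n>t_v$, and its sum over dyadic $n\le t_v$ is at most $t_v\sum_{i\ge0}(i+1)2^{-i}=4t_v$. The expected number of audit ticks at $v\in\partial$ is therefore at most $10t_v\log_2\frac{4B}{t_v\beta}$.

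**Summation.** Since $M\le B$, we may move the type (W) term to the left. This gives

$$
\mathbb E[M]\le15\Big(\Gamma+H\log\frac1\beta+H\log\frac{2B}H\Big).
$$

Under the budget condition of the theorem, $B/H\ge2000$, and hence

$$
\frac{\mathbb E[M]}B\le\frac{15(1+\log4000)}{2000}<\frac18.
$$

A run that abstains without confirming an unsound label has $M=B$. Markov's inequality completes the proof. ∎

*Proof of Theorem 2.* A wrong candidate has a normal tip or an abnormal front node. Given the candidate, fix one such node. Its terminal test accepts with probability at most $e^{-\lambda_i}$. The total error probability is at most $\sum_ie^{-\lambda_i}\le\epsilon$.

After a good search in round $i$, the terminal tests, if run without a cap, have expected total cost at most

$$
V_i=H\big[\lambda_i+8\log\lambda_i+3\log(1+\log H)\big].
$$

A good search implies $H\le2^{i+4}$, so $\log(1+\log H)\le\log(5i)\le\lambda_i/2$. Hence $V_i\le88\cdot2^i\lambda_i$ in this case, and the cap is exceeded with probability at most $1/\lambda_i$.

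Put $R=\Gamma+H\log\log(16H/\epsilon)$. For each $c>0$ there is $C_c$ such that

$$
H\log(i+1)\le c\,2^i+C_cH\log\log(16H)\qquad(i\ge1). \tag{6}
$$

To see this, treat $2^i\le H^2$ and $H<2^{i/2}$ separately. Also $\log\lambda_i\le\log\lambda_1+\log i$. It follows that the budget condition of Theorem 1 holds for all $i\ge i_0$, for some $i_0$ with $2^{i_0}\le CR$.

Each such round stops with probability at least $(\frac78-\frac1{16})\cdot\frac34>0.6$. The index $I$ of the last round therefore satisfies

$$
\mathbb P[I\ge i_0+j]\le0.4^j,\qquad\mathbb E[2^I]\le CR.
$$

Given that round $i$ is reached, its search costs at most $270\cdot2^i$. Terminal tests following a search that is not good cost at most $\lambda_i^{-2}\cdot100\cdot2^i\lambda_i^2$ in expectation. Summed over rounds, these two contributions are at most $CR$.

Let $p_i$ be the probability that round $i$ is reached and its search is good. Then $\mathbb P[I=i]\ge p_i(1-1/\lambda_i)$. The remaining expected cost is at most

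$$
\begin{aligned}
\sum_ip_iV_i&\le\mathbb E\big[(1+2/\lambda_I)V_I\big]\\
&\le H\log\frac1\epsilon+CH\Big(\mathbb E\log(I+1)+\log\log\frac{16H}\epsilon\Big).
\end{aligned}
$$

By (6), this is at most $H\log\frac1\epsilon+CR$. ∎

## Appendix C

*Proof of Theorem 3.* We may assume that the expected sample sizes being bounded are finite.

**(a)** Fix $v\in\partial$. Move $m_v$ just across zero and leave all other means unchanged. The result is a valid instance with a different target set. Apply (4) to the event that the policy outputs the original set, and let the new mean tend to zero. This gives $\mathbb E[N_v]/t_v\ge\log\frac1{2.4\epsilon}$. Now sum over $\partial$.

**(b)** Let $v_1,\dots,v_L$ be a longest path, starting at the root. Given $s_1,\dots,s_L\ge1$, define a Gaussian instance $F_j$ by

$$
m_{v_i}=\begin{cases}
1/(100\sqrt B),&i<j,\\
\sqrt{2/s_j},&i=j,\\
-\sqrt{2/s_j},&i=j+1,\\
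0,&i>j+1,
\end{cases}
$$

with mean $-\sqrt2$ off the path. Its only target is $v_j$. Let $F_0$ have mean zero on the path and $-\sqrt2$ off it.

Let $E_j$ be the event that the policy outputs $\{v_j\}$ within $B$ samples. Suppose $\mathbb P_{F_j}[E_j]\ge3/4$ for every $j$. The events are disjoint, so $\mathbb P_{F_0}[E_j]\le1/2$ for all $j$ except possibly one index $j_0$.

Let $n_j$ be the expected number of probes of $v_j$ among the first $B$ under $F_0$, with $n_{L+1}=0$. For $j\ne j_0$, inequality (4) gives

$$
\frac{n_j+n_{j+1}}{s_j}\ge\mathrm{kl}\Big(\frac12,\frac34\Big)-\frac1{20000}>\frac17.
$$

Since $\sum_jn_j\le B$,

$$
\sum_{j\ne j_0}s_j\le14B. \tag{7}
$$

Take $s_j=B/(6\kappa\varphi(j))$ and let $B$ grow. The boundary of $F_j$ has at most two nodes of hardness $s_j$, and its other nodes have hardness $1$. With $Z=\{v_j\}$,

$$
\Gamma(F_j)\le\big(\varphi(j)+\varphi(1)+2\log(2e)+o(1)\big)s_j\le B/\kappa
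$$

for large $B$. Thus (7) applies, and $\sum_{j\ne j_0}1/\varphi(j)\le84\kappa$. The omitted term is at most $1$.

**(c)** Give the leaves independent uniform signs $\sigma_i$, and take expectations under this mixture. The likelihood factorizes over leaves, so the signs are independent under the posterior at the stopping time.

Let $U_i$ be the posterior log-odds of $\sigma_i$. It equals $2\sqrt{2/s_i}$ times the sum of the samples from $x_i$. The smaller posterior probability is $p_i=1/(1+e^{|U_i|})$. Wald's identity and conditioning on the data give

$$
\frac{4\,\mathbb E[N_{x_i}]}{s_i}=\mathbb E[\sigma_iU_i]=\mathbb E[U_i\tanh(U_i/2)]\ge\mathbb E\Big[\log\frac1{p_i}\Big]-2.
$$

The success probability is at most $\mathbb E\prod_i(1-p_i)\le\mathbb E e^{-\sum_ip_i}$. Since it is at least $3/4$, the event $\sum_ip_i\le1$ has probability at least $1/2$. On that event, Gibbs' inequality gives $\sum_is_i\log(1/p_i)\ge\sum_is_i\log(s/s_i)$. Hence

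$$
4\,\mathbb E[T]\ge\frac12\sum_is_i\log\frac s{s_i}-2s.
$$

Flipping one sign in (4) also gives $4\,\mathbb E[N_{x_i}]/s_i\ge\mathrm{kl}(\frac34,\frac14)>\frac12$, so $4\,\mathbb E[T]\ge s/2$. Adding five times this inequality to the preceding one proves the bound for the mixture, and hence for some instance. ∎

*Proof of the lower bound in Corollary 1.* Use the instances $F_j$ with all $s_j=s$ and $B=(L-1)s/15$. Then (7) fails, so $\mathbb P_{F_j}[E_j]<3/4$ for some $j$. Reliability gives $\mathbb P_{F_j}[T>B]>1/8$, and thus $\mathbb E[T]\ge(L-1)s/120$. On a binary tree, $s\le H\le2s+L\le3s$. ∎

## Appendix D

*Proof of Theorem 4.* In round $i$, allow $2^i$ steps and set $B=\Lambda2^i$ and $\beta=1/16$. Each step gives one unit of credit to every unlabelled node in a set of at most $\Lambda$ nodes. Every new label is audited to completion at once. The search costs $O(B\log(2B))$ samples and, as in Appendix B, confirms an unsound label with probability at most $1/16$.

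Fix a set $D$ attaining $H'$. We choose the credited sets so that, while all labels are sound, each step credits a node of $D$.

**Partial orders.** A node is *determined* if it is at or above a $+$ label, or at or below a $-$ label. Choose a minimal undetermined node $x$ and credit $x$ and its ancestors.

If $x$ is abnormal, all its proper descendants are determined to be normal, so $x$ is an unlabelled boundary node. If $x$ is normal, it lies at or below a maximal normal node. That node belongs to $D$ and is unlabelled, since $x$ is undetermined.

When all nodes are determined, propose the upward closure of the $+$ labels. Its boundary is the certificate to be tested.

**Leaf-level targets.** A leaf is *excluded* if it is at or below a $-$ label. It is *certified* if it is the only non-excluded leaf in the subtree of some node labelled $+$.

Choose a leaf $x$ that is neither. Among the other non-excluded leaves, if any, choose $x'$ with the deepest common ancestor with $x$. Credit both paths to the root.

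Take $z\in D\cap P_x$. If $z$ is unlabelled, it is credited. If it is labelled, then $x$ is a target, since otherwise $x$ would be excluded. As $x$ is not certified, $x'$ exists and lies under $z$. The leaf $x'$ is therefore normal. Since it is not excluded, the nodes of $D\cap P_{x'}$ are unlabelled and are credited.

When every leaf is excluded or certified, propose the certified leaves. The certificate consists of the highest $-$ labels and one certifying node for each proposed leaf. These form two antichains, each of which receives at most two units of credit per step. If all labels are sound, the certificate has hardness at most $64\cdot2^i$.

**Summation.** In both models, (5) bounds the expected number of steps, up to completion or the first unsound confirmation, by $8H'$. Suppose $2^i\ge64H'$. With probability at least $13/16$, the search then returns a correct certificate of hardness at most $64\cdot2^i$.

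Run terminal tests on the certificate at level $\lambda_i$, with a total cap of $C2^i\lambda_i$ samples. For large enough $C$, Lemma 1(c) and Markov's inequality show that such a certificate passes with probability at least $3/4$. Each of these rounds thus stops with probability more than $0.6$. Summing the round costs $O(2^i\lambda_i+\Lambda2^i\log(\Lambda2^i))$ gives the upper bound.

The certificate of a wrong proposal contains a wrong sign, so reliability follows as in Theorem 2.

**Lower bound.** For partial orders, the proof of Theorem 3(a) applies unchanged.

For leaf-level targets, put $a=\log\frac1{2.4\epsilon}$, which we may assume positive. Moving all means in $P_x$ just across zero gives a valid instance with a different target set. By (4),

$$
\sum_{v\in P_x}\mathbb E[N_v]/t_v\ge a\quad\text{for every leaf }x.
$$

Draw $U$ uniformly from $(0,a]$. On each path $P_x$, select the first node from the top at which the partial sum reaches $U$. All such paths through a node $v$ agree above $v$, so $v$ is selected with probability at most $\mathbb E[N_v]/(at_v)$. The selected set meets every $P_x$, and its expected hardness is at most $\mathbb E[T]/a$. Therefore $\mathbb E[T]\ge aH'$. ∎
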